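# The Cost of Merging Neurons: Tight Output Range Bounds for Interval Abstractions of Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much precision is lost when the neurons of a Gaussian ReLU network of width $n$ and fixed depth are merged to form an interval neural network (INN). Merging just one pair, in any hidden layer but the last, turns each output at a single input into a range of width $\Theta(\sqrt n)$, however the pair is chosen. More generally, we give a formula for the width that holds for all partitions simultaneously. It is tight up to constants for bounded blocks, and up to logarithms in general. When each hidden layer keeps at least two but only $o(n)$ neurons, we find the best achievable width with its leading constant, and a linear-time partitioning strategy that attains it. Together, these results give the whole trade-off between size and precision, up to constant factors.

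## 1 Introduction

Neural networks that control vehicles and aircraft need to be verified, and a basic step is to bound their outputs over a set of inputs. Doing this exactly is NP-hard [2], and the cost grows quickly with the number of neurons. Prabhakar and Rahimi Afzal [1] proposed to shrink the network first. They partition each hidden layer, merge every block into one neuron, and label the edges with intervals so that the resulting INN over-approximates the network. In their experiments, the computed range depended both on the number of blocks and on the particular partition. They left the choice of partition to future work.

Our objective is to quantify this trade-off. We start from its smallest instance, which does not seem to have been considered: *what does it cost to merge one pair of neurons?* One might expect the cost to vanish in a wide network, since the pair is a small part of its layer and there are many pairs to choose from.

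We answer this question for networks with $k$ layers of $n\times n$ Gaussian weights of variance $1/n$. We fix a single input, so that the true output range is a point, and we study the *exact* range of the INN. Its width is then entirely due to the abstraction, and no solver can reduce it. We obtain three results.

1. **One merge.** Merging any one pair before the last hidden layer gives every output a range of width $\Theta(\sqrt n)$. For comparison, the true range over the entire cube $[0,1]^n$ has width $O(\sqrt n)$.
2. **Every partition.** The number of neurons removed from each layer determines the width, up to a factor polylogarithmic in the largest block size (Theorem 1). The lower bound survives arbitrary weight changes of small Frobenius norm.
3. **The best partition.** For coarse abstractions, it is asymptotically optimal to spend one block on the neurons that touch the largest weights, and to divide the others evenly (Theorem 2). With this strategy, two abstract neurons in each inner hidden layer are as good as $\sqrt n$.

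The loss has a simple source. A merged neuron chooses each of its $n$ incoming weights from an interval of length about $n^{-1/2}$, so it can reach a value of order $\sqrt n$. Its outgoing intervals then let every neuron of the next layer move independently by a constant, and these moves can be aligned to shift an output by order $\sqrt n$. The main difficulty is to handle all partitions at once, since there are too many for a direct union bound. We show that a layer with many merges makes a whole cube approximately reachable in the next layer. The analysis can then restart from a set that does not depend on which neurons were merged.

**Related work.** Sotoudeh and Thakur [3] extend the soundness theorem of [1] to other abstract domains and activation functions. Other merging rules appear in [4, 5], and Manino et al. [6] report experimentally that global abstractions can be very loose. Upper bounds on the error of related reductions are proved in [7, 8, 9]. We know of no earlier matching lower bound for the abstraction of [1], or of a provably optimal partitioning strategy.

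The closest quantitative results concern interval bound propagation at random initialization, which loses a factor of order $\sqrt n$ per layer [10, 11]. That method is exact on a single input, so its loss is of a different kind. Bartlett et al. [12] prove that deep Gaussian networks are sensitive to small input perturbations. Our Proposition 4 is a coarser statement in the same spirit, with the exponentially small failure probability that we need.

## 2 Interval Neural Networks

**Preliminaries.** Let $\sigma(t)=\max(0,t)$, applied entrywise. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The average and the root mean square of the entries of a vector or matrix are denoted $\operatorname{mean}$ and $\operatorname{rms}$. A matrix acts by $(Wv)(s')=\sum_s W(s,s')v(s)$. All biases in this paper are zero, and we omit them from the following two definitions of [1].

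**Definition 1 (INN).** An INN has layers $S_0,\dots,S_k$ and an interval on every edge between consecutive layers. An *execution* from $x$ chooses a weight $w_i(s,s')$ from each interval, and computes $v_0=x$ and $v_{i+1}=\sigma(w_iv_i)$. The valuations $v_i$ that arise are *reachable*. A neural network is an INN whose intervals are points $W_i(s,s')$.

For a neural network, $F_{j,i}$ denotes the map from layer $j$ to layer $i\ge j$. It is positively homogeneous.

**Definition 2 (Abstraction).** A partition $P$ of a neural network $T$ consists of a partition $P_i$ of each $S_i$, where $P_0$ and $P_k$ consist of singletons. The nodes of the INN $T/P$ are the blocks. The edge from $B\in P_i$ to $B'\in P_{i+1}$ has the interval
$$\Big[\,|B|\min_{B\times B'}W_i,\ \ |B|\max_{B\times B'}W_i\,\Big].$$

**Definition 3 (Gaussian network).** Fix $k\ge2$ and $\xi_0\in(0,1]$. A Gaussian network $T$ has $n$ nodes in every layer and independent $N(0,1/n)$ weights. Its input is a deterministic $x\ge0$ with $\|x\|\le\sqrt n$ and $\xi:=\operatorname{mean}x\ge\xi_0$.

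The all-ones vector $\mathbf 1$ is such an input. Non-negativity is needed for the soundness argument of [1]; see [3]. A different variance only rescales the outputs.

Positive constants $c,C$ depend only on $k$ and $\xi_0$ unless stated otherwise, and may change from line to line. We assume that $n$ is large, and "w.h.p." means with probability tending to $1$ as $n\to\infty$.

**Problem 1 (Cost of a partition).** Let $l(s)$ and $u(s)$ be the smallest and largest values of the output $s$ over the executions of $T/P$ from $x$. Determine the *width*
$$\omega(T/P)=\operatorname{mean}(u-l),$$
where $P$ may depend on the weights and on $x$.

A lower bound on this width also applies to every input set that contains $x$.

## 3 Our Approach

In Section 3.1, we estimate the width for an arbitrary partition. In Section 3.2, we optimize over partitions. Both use the following description of the abstract semantics.

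We identify a valuation of $P_i$ with a vector on $S_i$ that is constant on blocks, and take all norms in this representation. Let $[s]$ be the block of $s$. Let $\overline W_i(s,s')$, $\underline W_i(s,s')$ and $A_i(s,s')$ be, respectively, the maximum of $W_i$, the minimum of $W_i$ and the maximum of $|W_i|$ over $[s]\times[s']$.

**Proposition 1.** *In $T/P$, the successors of a valuation $v\ge0$ of layer $i$ are exactly the block-constant $v'$ with $\sigma(\underline W_iv)\le v'\le\sigma(\overline W_iv)$.*

The averaging argument of [1] also shows that refinement never loses precision.

**Proposition 2.** *If $Q$ refines $P$, then averaging an execution of $T/Q$ from $x$ over the blocks of $P$ gives an execution of $T/P$. Hence the output ranges of $T/Q$ are contained in those of $T/P$.*

### 3.1 Output range of an arbitrary partition

Let $r_i=n-|P_i|$ be the number of neurons removed from layer $i$.

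**Definition 4.** For a nonempty $J\subseteq\{1,\dots,k-1\}$, let $\nu(J)$ be the number of $i\in J$ with $i+1\in J\cup\{k\}$. Define
$$\lambda(J)=n^{(1-\nu(J))/2}\prod_{i\in J}r_i,\qquad \Lambda(P)=\max_J\lambda(J).$$

Thus the costs of different layers multiply, with a discount of $\sqrt n$ for adjacent layers. For example, if $k=4$ and all $r_i\ge1$, then $\Lambda=\max(\sqrt n\,r_1,\ \sqrt n\,r_2,\ r_1r_3)$.

An *$\varepsilon$-perturbation* of $T$ is a network whose weights satisfy $\|W_i'-W_i\|_F\le\varepsilon$ for all $i$. It may depend on $T$ arbitrarily.

**Theorem 1.** *There are constants $c,C,\varepsilon>0$ such that w.h.p. the following holds for every partition $P$ whose largest block has size $b\ge2$:*
$$c\,\Lambda(P)\ \le\ \omega(T/P)\ \le\ C(\ln b)^{k/2}\Lambda(P).$$
*If $r_{k-1}=0$, the same bounds hold for $u(s)-l(s)$ at every output $s$. The lower bounds also hold for every $\varepsilon$-perturbation of $T$.*

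For one pair in a layer $i\le k-2$, we have $\Lambda=\sqrt n$. This is the cost even if both neurons are inactive at $x$.

In the rest of this section we outline the proof. The lower bound uses only the following properties of the weights.

**Definition 5 (Regular network).** Put $x_0=x$ and $x_j=\mathbf 1$ for $j\ge1$. A network is *$c_0$-regular* if the following hold.

- **(R1)** $\|W_i\|\le3$ for all $i$.
- **(R2)** For $0\le j\le i\le k-2$, $y=F_{j,i}(x_j)$ and distinct $s_1,s_2\in S_{i+1}$,
$$\sum_s y(s)\max_{p=1,2}W_i(s,s_p)\ge c_0\sqrt n,\qquad \sum_s y(s)\min_{p=1,2}W_i(s,s_p)\le0.$$
- **(R3)** For $i\le k-1$ and any $t\ge1$ disjoint pairs $\{s_1,s_2\}$ in $S_i$, the vector $D(s')=\sum_{\{s_1,s_2\}}|W_i(s_1,s')-W_i(s_2,s')|$ satisfies
$$\|\sigma(t/\sqrt n-D)\|\le3\sqrt t+4t\sqrt{\ln n/n}.$$
- **(R4)** For $j\le k-1$, every coordinate of $F_{j,k}$ varies by at least $c_0\sqrt n$ over $[0,1]^n$.
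- **(R5)** Suppose that a partition merges exactly one pair, in layer $i$. If $i\le k-2$, then $u(s)-l(s)\ge c_0\sqrt n$ for every output $s$. If $i=k-1$, then $\omega\ge c_0$.

**Lemma 1.** *There are constants $c_0,\varepsilon>0$ such that w.h.p. every $\varepsilon$-perturbation of $T$ is $c_0$-regular.*

**Lemma 2.** *A $c_0$-regular network satisfies the lower bounds of Theorem 1 for all partitions, with $c$ depending only on $k$ and $c_0$.*

Properties (R4) and (R5) rest on two propositions. A Gaussian layer keeps points apart, and this lets a box of valuations control every output.

**Proposition 3.** *For fixed $y,y'$, with probability at least $1-e^{-n/200}$, at least $n/4$ coordinates of $\sigma(W_iy)-\sigma(W_iy')$ have absolute value at least $\|y-y'\|/(4\sqrt n)$. In that case its norm is at least $\|y-y'\|/8$.*

**Proposition 4.** *Let $X=y_0+\gamma[0,1]^H$ be a fixed box in layer $j\le k-1$, with free coordinates $H$, where $\gamma>0$, $|H|\ge n/5$ and $\|y_0\|\le\Gamma\sqrt n$. With probability at least $1-e^{-cn}$, every coordinate of $F_{j,k}$ takes on $X$ both the value $0$ and a value of at least $c\sqrt n$. Here $c>0$ depends only on $k,\gamma,\Gamma$.*

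The upper bound needs an estimate of the block maxima that is uniform over partitions.

**Proposition 5.** *W.h.p., all weights have absolute value at most $\sqrt{5\ln n/n}$, and the following holds for all $i$ and $P$. Suppose the blocks of $P_i$ and $P_{i+1}$ have sizes at most $b$ and $b'$. Let $M\subseteq S_i$ and $M'\subseteq S_{i+1}$ be unions of blocks such that one is a whole layer, or both have at least $n^{1/5}$ nodes. Then*
$$\sum_{M\times M'}A_i(s,s')^2\le 50\ln(3bb')\,\frac{|M||M'|}{n}.$$

### 3.2 Output range of the best partition

Let $\omega^*(m_1,\dots,m_{k-1})$ be the least width among partitions with $|P_i|\le m_i$ in each hidden layer. Put $m_0=m_k=n$ and
$$L_i=\ln\frac{n^2}{m_im_{i+1}},\qquad \ell_i=\min(L_i,\ln n).$$
A partition of a layer is *balanced* if its block sizes differ by at most one.

**Definition 6 (Outlier partition).** A hidden node is an *outlier* if it is incident to an edge of weight greater than $\sqrt{2\ln(n\ln n)/n}$. In each hidden layer $i$, start from a fixed balanced partition into $m_i-1$ blocks. Move all the outliers of the layer into one new block, and discard empty blocks.

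**Theorem 2.** *Suppose that $2\le m_i=o(n)$ in every hidden layer. Then*
$$\omega^*(m_1,\dots,m_{k-1})=(\xi+o(1))\prod_{i=0}^{k-1}\sqrt{2n\ell_i},$$
*where $o(1)$ tends to zero in probability. The outlier partition attains this asymptotic value. A balanced partition into $m_i$ blocks, chosen independently of the weights, has width $(\xi+o(1))\prod_{i=0}^{k-1}\sqrt{2nL_i}$.*

So looking at the weights improves the leading term precisely through those $i$ for which $m_im_{i+1}$ is polynomially smaller than $n$. The lower bound on $\omega^*$ is the following lemma.

**Lemma 3.** *For every $\eta>0$ there is a $K$ such that, if $1\le m_i\le n/K$ in all hidden layers, then w.h.p. $\omega^*\ge(\xi-\eta)\prod_i\sqrt{2n\ell_i}$.*

Both directions reduce to showing that most block maxima are close to a common value.

**Proposition 6.** *Given $\theta_i>0$ and $0<\delta\le1$, put $\kappa_i^+=\sqrt n\,\overline W_i/\theta_i$, $\kappa_i^-=-\sqrt n\,\underline W_i/\theta_i$ and $\Pi=\prod_{i=0}^{k-1}(\sqrt n\,\theta_i)$.*

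*(a) If $\operatorname{rms}\kappa_i^+\le11$ and $\operatorname{rms}\sigma(1-\kappa_i^\pm)\le\delta$ for all $i$ and both signs, then $\omega\ge(\xi-C\delta)\Pi$.*

*(b) If $\operatorname{rms}\sigma(\kappa_i^+-1)\le\delta$ for all $i$, then $\omega\le(\xi+C\delta)\Pi$.*

Combining the two sections gives the whole trade-off curve.

**Corollary 1.** *Let $k\ge3$, $1\le m=m(n)\le n-1$ and $r=n-m$. W.h.p., $\omega^*(m,\dots,m)$ is within constant factors of*
$$\Big(\ln\frac{2n}{m}\Big)^{k/2}\cdot\begin{cases}\sqrt n\;r^{(k-1)/2}&\text{if $k$ is odd},\\ \max(\sqrt n,r)\;r^{(k-2)/2}&\text{if $k$ is even}.\end{cases}$$

All proofs are given in Section 6.

## 4 Implementation

The outlier partition can be computed in one pass over the weights. For it and for the balanced partitions of Theorem 2, the range can also be estimated without the mixed integer program of [1]. The recursion $\bar v_0=x$, $\bar v_{i+1}=\sigma(\overline W_i)\,\bar v_i$ gives the sound range $[0,\bar v_k]$. By the proofs of Proposition 6(b) and Theorem 2, its width is within a factor $1+o(1)$ of the exact width.

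The experiments of [1] compare random partitions with a small number of blocks. In our model, with a bounded number $m_i\ge2$ of blocks per hidden layer, the outlier partition improves on a random balanced one by the factor $2^{(k-2)/2}+o(1)$, and no strategy gains more. Further, if all $m_i\le\sqrt n$, then $\ell_i=\ln n$ between any two consecutive hidden layers. Lowering $m_2,\dots,m_{k-2}$ to $2$ therefore leaves the optimal width asymptotically unchanged.

These statements are asymptotic. We have run no experiments, and we make no numerical claim about the trained networks of width 50 used in [1].

## 5 Conclusions

We determined the precision of the interval abstraction on wide Gaussian networks. One merge already costs order $\sqrt n$, halving every hidden layer costs order $n^{k/2}$, and all further merging costs only logarithmic factors. No partitioning strategy avoids these losses, and for coarse abstractions a simple strategy is asymptotically optimal. Our results assume fixed depth and zero biases. It remains open whether training that moves far from initialization can produce accurate networks with cheap merges.

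## References

[1] P. Prabhakar and Z. Rahimi Afzal. Abstraction based output range analysis for neural networks. *NeurIPS*, 2019.

[2] G. Katz, C. Barrett, D. Dill, K. Julian and M. Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. *CAV*, 2017.

[3] M. Sotoudeh and A. V. Thakur. Abstract neural networks. *SAS*, 2020.

[4] Y. Y. Elboher, J. Gottschlich and G. Katz. An abstraction-based framework for neural network verification. *CAV*, 2020.

[5] F. Boudardara, A. Boussif, P.-J. Meyer and M. Ghazel. INNAbstract: An INN-based abstraction method for large-scale neural network verification. *IEEE Trans. Neural Netw. Learn. Syst.*, 2024.

[6] E. Manino, I. Bessa and L. Cordeiro. Towards global neural network abstractions with locally-exact reconstruction. arXiv:2210.12054.

[7] P. Ashok, V. Hashemi, J. Křetínský and S. Mohr. DeepAbstract: Neural network abstraction for accelerating verification. *ATVA*, 2020.

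[8] P. Prabhakar. Bisimulations for neural network reduction. *VMCAI*, 2022.

[9] C. Chau, J. Křetínský and S. Mohr. Syntactic vs semantic linear abstraction and refinement of neural networks. *ATVA*, 2023.

[10] Z. Shi, Y. Wang, H. Zhang, J. Yi and C.-J. Hsieh. Fast certified robust training with short warmup. *NeurIPS*, 2021.

[11] Y. Mao, M. N. Müller, M. Fischer and M. Vechev. Understanding certified training with interval bound propagation. *ICLR*, 2024.

[12] P. L. Bartlett, S. Bubeck and Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. *NeurIPS*, 2021.

[13] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[14] P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.

## 6 Supplementary material

We use Hoeffding's inequality and the following standard facts [13, 14], where $g$ is a standard Gaussian vector.

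- **(F1)** If $f$ is $L$-Lipschitz, then $\Pr(f(g)-\mathbb Ef(g)\ge t)\le e^{-t^2/(2L^2)}$ and $\operatorname{Var}f(g)\le L^2$.
- **(F2)** $\Pr(\|W_i\|>5/2)\le e^{-n/8}$.
- **(F3)** (Sudakov.) For $N$ points $y$ at mutual distances at least $\rho$, we have $\mathbb E\max_y\langle g,y\rangle\ge c\rho\sqrt{\ln N}$.
- **(F4)** (Varshamov–Gilbert.) The cube $\{0,1\}^p$ contains at least $e^{p/8}$ points at mutual Hamming distances at least $p/4$.
- **(F5)** The expected maximum of $N$ independent standard Gaussians is $(1+o(1))\sqrt{2\ln N}$. The tail $\Pr(g_1\ge t)$ is at most $e^{-t^2/2}/t$ for $t>0$, and equals $e^{-(1+o(1))t^2/2}$ as $t\to\infty$.

**Proof of Proposition 1.** Since $v\ge0$, the largest weighted sum entering $[s']$ is
$$\sum_{B\in P_i}|B|\Big(\max_{B\times[s']}W_i\Big)v(B)=(\overline W_iv)(s').$$
The smallest is $(\underline W_iv)(s')$, and all values in between occur. Different blocks choose their incoming weights independently, and $\sigma$ is continuous and monotone. ∎

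**Proof of Proposition 2.** Let $\pi$ denote averaging over the blocks of $P$, and let $v'$ be a successor of $v\ge0$ in $T/Q$. We have $\overline W_i^Q\le\overline W_i^P$, and $\overline W_i^P$ is constant on products of $P$-blocks. Hence
$$v'\le\sigma(\overline W_i^Pv)=\sigma(\overline W_i^P\pi v),$$
and likewise $v'\ge\sigma(\underline W_i^P\pi v)$. Both bounds are constant on $P$-blocks, so they also hold for $\pi v'$. Now apply Proposition 1. On the input and output layers, $\pi$ is the identity. ∎

**Proof of Proposition 3.** For $w\sim N(0,I/n)$, put $\phi(w)=\sigma(\langle w,y\rangle)-\sigma(\langle w,y'\rangle)$. Then $\phi(w)-\phi(-w)=\langle w,y-y'\rangle$. This has absolute value at least $\|y-y'\|/(2\sqrt n)$ with probability more than $0.6$. By symmetry, $|\phi(w)|\ge\|y-y'\|/(4\sqrt n)$ with probability at least $0.3$. Apply Hoeffding's inequality to the $n$ independent columns of $W_i$. ∎

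**Proof of Proposition 4.** By (F4), $X$ has $N=\lceil e^{n/1000}\rceil$ vertices at mutual distances at least $\gamma\sqrt{n/20}$. Apply Proposition 3 to all pairs, one layer at a time, conditioning on the earlier layers. Together with (F2), this shows that, except with probability $k(N^2e^{-n/200}+e^{-n/8})$, their images in layer $k-1$ have mutual distances at least $8^{-k}\gamma\sqrt{n/20}$ and norms at most $3^k(\Gamma+\gamma)\sqrt n$.

Condition on these images $y$, and fix an output $s$. By (F3), $\max_y(W_{k-1}y)(s)$ has expectation at least $2c\sqrt n$. It is an $O(1)$-Lipschitz function of the standard Gaussian vector $\sqrt n\,W_{k-1}(\cdot,s)$. By (F1), it is at least $c\sqrt n$ except with exponentially small probability. Symmetrically, the minimum is at most $-c\sqrt n$. Take a union bound over $s$ and apply $\sigma$. ∎

**Proof of Proposition 5.** The first claim follows from (F5) and a union bound. Put $R=n^{1/10}$ and $Z(s,s')=\min(R,\,e^{nW_i(s,s')^2/50})$. When the first claim holds, the truncation has no effect.

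We have $\mathbb EZ\le(1-1/25)^{-1/2}<1.03$, so $\mathbb Ee^{Z/R}\le1+(e-1)\mathbb EZ/R\le e^{2/R}$. By Markov's inequality, the average of $N$ fixed entries of $Z$ exceeds $3$ with probability at most $e^{-N/R}$. Thus w.h.p. every row and every column of $Z$ has average at most $3$. The same holds for every submatrix with sides $\mu,\mu'\ge n^{1/5}$, because
$$n^{\mu+\mu'}e^{-\mu\mu'/R}\le\exp\big(\max(\mu,\mu')(2\ln n-n^{1/10})\big).$$
So $Z$ has average at most $3$ on every nonempty $M\times M'$ in the statement.

Now $e^{nA_i(s,s')^2/50}\le\sum_{[s]\times[s']}Z$. Hence the left side has average at most $3bb'$ on $M\times M'$. Jensen's inequality gives the result. ∎

**Proof of Proposition 6.** Write $\kappa*y=\kappa y/n$. By Cauchy–Schwarz,
$$|\operatorname{mean}(\kappa*y)|\le\operatorname{rms}(\kappa*y)\le\operatorname{rms}\kappa\cdot\operatorname{rms}y.$$
We divide the valuations of layer $i$ by $\prod_{j<i}(\sqrt n\,\theta_j)$.

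(a) The execution that always takes the upper weights becomes $y_0=x$, $y_{i+1}=\sigma(\kappa_i^+*y_i)$. It satisfies $\operatorname{rms}y_i\le11^i$. Since $\kappa_i^+\ge1-\sigma(1-\kappa_i^+)$, we get $\operatorname{mean}y_{i+1}\ge\operatorname{mean}y_i-11^i\delta$. Hence $\operatorname{mean}u\ge(\xi-C\delta)\Pi$. Taking the lower weights in the last step instead gives
$$\sigma(-\kappa_{k-1}^-*y_{k-1})\le\sigma(1-\kappa_{k-1}^-)*y_{k-1}.$$
Hence $\operatorname{mean}l\le C\delta\Pi$.

(b) By induction, every execution is dominated by the recursion $\bar v_i$ of Section 4. After rescaling, that recursion is dominated by $y_0=x$, $y_{i+1}=(1+\sigma(\kappa_i^+-1))*y_i$. Here $\operatorname{rms}y_i\le2^i$ and $\operatorname{mean}y_{i+1}\le\operatorname{mean}y_i+2^i\delta$. Finally, $l\ge0$. ∎

**Proof of Lemma 1.** We prove each property for $T$ with some slack, and then pass to a perturbation $T'$, whose quantities carry primes. Take $\varepsilon\le1/2$. Then (R1) follows from (F2). It implies that all the maps $F_{j,i}$ and $F'_{j,i}$ are $3^k$-Lipschitz, and that
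$$\|F'_{j,i}(y)-F_{j,i}(y)\|\le k3^k\varepsilon\|y\|.\tag{1}$$

*(R2).* Apply Proposition 3 layer by layer, with the second point equal to $0$. W.h.p. each $y=F_{j,i}(x_j)$ has $\sum_sy(s)\ge cn$ and $\|y\|\le3^k\sqrt n$. Condition on $y$, which is independent of $W_i$.

The first sum in (R2) has expectation $\sum_sy(s)/\sqrt{\pi n}$, and it is $3^k$-Lipschitz in $\sqrt n\,W_i$. By (F1) and a union bound over pairs, w.h.p. it is always at least $2c_1\sqrt n$, for a constant $c_1\in(0,1]$. Symmetrically, the second sum is at most $-2c_1\sqrt n$. By (1) and Cauchy–Schwarz, a perturbation changes these sums by at most $C\varepsilon\sqrt n$. So for small $\varepsilon$, (R2) holds for $T'$ with the constant $c_1$.

*(R3).* Fix the pairs. We have $\mathbb ED(s')=2t/\sqrt{\pi n}\ge t/\sqrt n$ and $\operatorname{Var}D(s')\le2t/n$. Thus $\mathbb E\|D-\mathbb ED\|\le\sqrt{2t}$. The map $W_i\mapsto D$ is $\sqrt{2t}$-Lipschitz for the Frobenius norm. By (F1),
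$$\|D-\mathbb ED\|\le\sqrt{2t}+4t\sqrt{\ln n/n}$$
except with probability $n^{-4t}$. There are at most $n^{2t}$ choices of pairs, so w.h.p. this holds for all choices and all $t$. A perturbation adds at most $\varepsilon\sqrt{2t}$, and $\sigma(t/\sqrt n-D')\le|D'-\mathbb ED|$. This gives (R3).

*(R4).* Apply Proposition 4 to $[0,1]^n$, and then use (1) with $\varepsilon$ small.

*(R5).* Fix a pair $\{s_1,s_2\}\subseteq S_i$, and put $h=c_1\sqrt n$. Let $v$ be $F_{0,i}(x)$ with its entries at $s_1$ and $s_2$ replaced by $h$. Put $z=W_iv$ and $D=|W_i(s_1,\cdot)-W_i(s_2,\cdot)|$.

Condition on $v$. Since $v(s_1)=v(s_2)$, the Gaussians $z(s')$ and $W_i(s_1,s')-W_i(s_2,s')$ are independent. So each $s'$ belongs to
$$H=\{s':z(s')\ge0,\ D(s')\ge1/\sqrt n\}$$
independently, with probability $\frac12\Pr(|g_1|\ge2^{-1/2})>0.23$. Therefore $|H|\ge n/5$ except with exponentially small probability.

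Every point of $X=\sigma(z)+c_1[0,1]^H$ has the form $\sigma(z+h\alpha D)$, where $\alpha\in[0,1]^n$ and the product is entrywise. In $T'/P$, the corresponding valuation $v'$ is reachable by (R2). The bounds in Proposition 1 for its successors are $\sigma(z'\pm hD')$, so $\sigma(z'+h\alpha D')$ is reachable. Moreover, $\|z'-z\|+h\|D'-D\|\le C\varepsilon\sqrt n$. Thus every point of $X$ is within $C\varepsilon\sqrt n$ of a valuation reachable in $T'/P$.

If $i=k-1$, the lowest and highest corners of $X$ give $\omega\ge c_1/5-C\varepsilon$. If $i\le k-2$, apply Proposition 4 to $X$, conditionally on $W_0,\dots,W_i$. Its hypothesis holds because (R1) for these matrices gives $\|z\|\le C\sqrt n$. By (1), every output of $T'/P$ has a range of width at least $(c-C\varepsilon)\sqrt n$.

The failure probabilities are exponentially small, so we may take a union bound over the at most $kn^2$ pairs. Finally, choose $\varepsilon$ and then $c_0$ small enough. ∎

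**Proof of Lemma 2.** Let $K\ge1$ be a large constant, chosen below, and let $J$ maximize $\lambda(J)K^{-|J|}$ over nonempty sets. Then $\Lambda\le K^k\lambda(J)$, so it suffices to prove the lower bound $c\lambda(J)$. Note that $r_i\ge1$ for all $i\in J$.

If $J=\{i\}$ and $r_i<K$, refine $P$ to a single pair in layer $i$, and use Proposition 2 and (R5). In every other case,
$$r_i\ge K\ \text{ for } i\in J,\qquad r_i,r_{i+1}\ge K\sqrt n\ \text{ whenever } i,i+1\in J.\tag{2}$$
Indeed, if $|J|\ge2$, then $\lambda(J)/\lambda(J\setminus\{i\})\ge K$ for each $i\in J$. This ratio is at most $r_i$, and it is at most $r_i/\sqrt n$ if $i$ has a neighbor in $J$.

We have $\sum_{B\in P_i}\lfloor|B|/2\rfloor\ge r_i/2$. By Proposition 2, we may therefore replace $P$ by a refinement that has exactly $t_i=\lceil r_i/2\rceil$ pairs in each layer $i\in J$, and singletons otherwise. The numbers $r_i$ keep their original meaning.

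Put $\eta=\min(1/4,\ c_0/(10\cdot3^k))$ and $C_1=3+12\cdot3^k/c_0$. We track two kinds of layers.

- A layer $j\notin J$ is *open at scale $a$* if every point of $[0,a]^n$ is within $\eta a\sqrt n$ of a reachable valuation.
- A layer $i\in J$ is *loaded at height $h$* if some reachable $v$ equals $h$ on at least $t_i/2$ pairs and satisfies $\|v\|\le C_1h\sqrt{t_i}$.

*Step 1: entering a merged layer.* Let $i\in J$, and let layers $j,\dots,i-1$ be outside $J$, where $j<i$. Suppose that layer $j$ is open at scale $a$, or that $j=0$ and $a=1$. By (R1), some reachable $v$ in layer $i-1$ is within $3^k\eta a\sqrt n$ of $aF_{j,i-1}(x_j)$.

Put $h=c_0a\sqrt n/2$. The columns of $\overline W_{i-1}$ and $\underline W_{i-1}$ have norm at most $3\sqrt2<5$. So (R2) gives $\underline W_{i-1}v\le h\le\overline W_{i-1}v$ on every pair of layer $i$. Give all these pairs the value $h$. The singletons together have norm at most $3\|v\|\le6\cdot3^ka\sqrt n$. Hence layer $i$ is loaded at height $h$.

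*Step 2: leaving a merged layer.* Suppose that layer $i$ is loaded at height $h$, witnessed by $v$ with $t\in[t_i/2,t_i]$ pairs of value $h$. Let $D$ be the vector in (R3) for these pairs, and put
$$z=W_iv,\qquad a=ht/\sqrt n,\qquad \Delta=|z|+\sigma(a-hD).$$
From $2\max(w,w')=w+w'+|w-w'|$ and $v\ge0$, we get
$$\overline W_iv\ge z+hD\ge a-\Delta,\qquad \underline W_iv\le z\le\Delta.\tag{3}$$
By (R1) and (R3),
$$\|\Delta\|\le3C_1h\sqrt{t_i}+h\big(3\sqrt t+4t\sqrt{\ln n/n}\big)\le C_2\,a\big(\sqrt{n/t_i}+\sqrt{\ln n}\big),\tag{4}$$
where $C_2$ does not depend on $K$.

Case $i+1\notin J$: By (2) and (4), $\|\Delta\|\le\eta a\sqrt n$ when $K$ and $n$ are large. By (3), every number in $[0,a]$ is within $\Delta(s')$ of a value available to $s'$. These values can be chosen independently, so layer $i+1$ is open at scale $a$.

Case $i+1\in J$: Now $t_i,t_{i+1}\ge K\sqrt n/2$, so (4) gives $\|\Delta\|^2\le a^2t_{i+1}/8$ when $K$ and $n$ are large. At most $t_{i+1}/2$ nodes have $\Delta>a/2$. By (3), at least $t_{i+1}/2$ pairs can take the value $a/2$. Give every other block its smallest available value, which is at most $\Delta$ at each of its nodes. The resulting valuation has norm at most
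$$(a/2)\sqrt{2t_{i+1}}+\|\Delta\|\le3(a/2)\sqrt{t_{i+1}}.$$
So layer $i+1$ is loaded at height $a/2$. We fix $K$ large enough for both cases.

*Step 3: reaching the output.* Apply Steps 1 and 2 along $J$, starting at the input. Up to constants, each $i\in J$ multiplies the scale by $r_i/\sqrt n$, and each maximal run of consecutive elements of $J$ multiplies it by $\sqrt n$. If $\nu'$ is the number of adjacent pairs within $J$, there are $|J|-\nu'$ runs. Hence layer $j=1+\max J$ is open at a scale
$$a\ge c\,n^{-\nu'/2}\prod_{i\in J}r_i.$$

If $j\le k-1$, then $\nu(J)=\nu'$. By (R4), (R1) and homogeneity, every output satisfies
$$u(s)-l(s)\ge(c_0-2\cdot3^k\eta)\,a\sqrt n\ge c\lambda(J).$$
If $j=k$, then $\nu(J)=\nu'+1$. The valuations that approximate $0$ and $a\mathbf 1$ give $\omega\ge(1-2\eta)a\ge c\lambda(J)$.

When $r_{k-1}=0$, we have $k-1\notin J$, so in all cases the bound holds for each output. ∎

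**Proof of Theorem 1.** The lower bounds follow from Lemmas 1 and 2. For the upper bound, assume (R1) and the conclusions of Proposition 5.

Let $U_i$ be the set of unmerged nodes of layer $i$, and let $M_i$ be its complement. Then $r_i\le|M_i|\le2r_i$. Let $d_i$ be the Euclidean diameter of the set of reachable valuations restricted to $U_i$. Let $q_i$ be the largest norm of a reachable valuation restricted to $M_i$. We have $d_0=q_0=0$. By Proposition 2, some reachable valuation agrees with $F_{0,i}(x)$ on $U_i$. Hence every reachable valuation has norm at most $d_i+3^k\sqrt n$ on $U_i$.

Let $v'$ be a successor of $v$. Then $0\le v'\le A_iv$, and for $s'\in U_{i+1}$,
$$v'(s')=\sigma\Big(\sum_{s\in U_i}W_i(s,s')v(s)+\zeta(s')\Big),\qquad |\zeta(s')|\le\sum_{s\in M_i}A_i(s,s')v(s).\tag{5}$$
Put $\tau=\sqrt{\ln b}$. Put $\tau_i=\tau$ if $r_i,r_{i+1}\ge n^{1/5}$, and $\tau_i=\sqrt{\ln n}$ otherwise. We bound the operator norms of submatrices of $A_i$ by their Frobenius norms. Proposition 5 then gives
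$$d_{i+1}\le3d_i+C\tau\sqrt{r_i}\,q_i,$$
$$q_{i+1}\le C\tau\sqrt{r_{i+1}}\,(d_i+\sqrt n)+C\tau_i\sqrt{r_ir_{i+1}/n}\;q_i.$$
At an output $s'$, (5) gives
$$u(s')-l(s')\le3d_{k-1}+2\Big(\sum_{s\in M_{k-1}}A_{k-1}(s,s')^2\Big)^{1/2}q_{k-1}.$$
Averaging over $s'$ yields $\omega\le3d_{k-1}+C\tau\sqrt{r_{k-1}/n}\;q_{k-1}$. If $r_{k-1}=0$, this bound holds for every output.

Now expand the recursion. Each term corresponds to the nonempty set $J$ of layers at which it passes through a variable $q_i$. It has one initial factor $\sqrt n$, two factors $\sqrt{r_i}$ for each $i\in J$, and $\nu(J)$ factors $n^{-1/2}$. So it is at most $C\lambda(J)$ times at most $k$ factors $\tau$ or $\tau_i$.

If all these factors equal $\tau$, the term is at most $C\tau^k\Lambda$. Otherwise, some $j\in J$ has a neighbor in $J$ and satisfies $r_j<n^{1/5}$. Then $\lambda(J)\le n^{-3/10}\lambda(J\setminus\{j\})$, and the term is at most $C(\ln n)^{k/2}n^{-3/10}\Lambda\le\Lambda$. There are fewer than $2^k$ terms. ∎

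**Proof of Lemma 3.** Fix $\delta\in(0,1/3)$ and take $\theta_i=\sqrt{2\ell_i}$. Since one of any two consecutive layers is hidden, $\ell_i\ge\ln K$. Also, $L_i\le2\ell_i$.

Cut each block of layer $i$ into pieces of size $b_i=\lceil n/m_i\rceil$ and at most one smaller piece. This leaves at most $2m_i$ blocks. By Proposition 2, it suffices to treat such partitions. Proposition 5, applied to whole layers, gives
$$(\operatorname{rms}\kappa_i^+)^2\le25(\ln12+L_i)/\ell_i\le121.$$

By (F5), for large $K$ a standard Gaussian exceeds $(1-\delta)\theta_i$ with probability at least $p=e^{-(1-\delta)\ell_i}$. The definition of $\ell_i$ gives
$$n^2p\ge\max\big(n^{1+\delta},\ K^\delta m_im_{i+1}\big).$$
The set $\{\kappa_i^+<1-\delta\}$ is a union of products of blocks, and on it every entry of $\sqrt n\,W_i$ is below $(1-\delta)\theta_i$. There are at most $n^{2n}$ choices of the two partitions, and at most $2^{4m_im_{i+1}}$ unions for each choice. So the probability that this set has at least $\delta^2n^2$ elements for some partition is at most
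$$n^{2n}\,2^{4m_im_{i+1}}\exp(-\delta^2n^2p).$$
This tends to zero once $\delta^2K^\delta\ge6$. The same argument applies to $\kappa_i^-$.

Since $\kappa_i^\pm\ge-\sqrt n\,|W_i|/\theta_i$, we have, entrywise,
$$\sigma(1-\kappa_i^\pm)\le\delta+\mathbb 1[\kappa_i^\pm<1-\delta]+\sqrt n\,|W_i|/\theta_i.$$
By (R1), $\operatorname{rms}(\sqrt n\,W_i)\le3$. So for large $K$, w.h.p. $\operatorname{rms}\sigma(1-\kappa_i^\pm)\le3\delta$ for all the partitions considered. Apply Proposition 6(a), with $\delta$ small in terms of $\eta$. ∎

**Proof of Theorem 2.** First consider a balanced partition into $m_i$ or $m_i-1$ blocks, chosen independently of the weights, and condition on it. Each entry of $\sqrt n\,\overline W_i$ is the maximum of $N$ independent standard Gaussians, where $\ln N=L_i+O(1)\to\infty$. By (F5) and (F1), it has expectation $(1+o(1))\sqrt{2L_i}$ and variance at most $1$. The same holds for $-\sqrt n\,\underline W_i$. With $\theta_i=\sqrt{2L_i}$, Markov's inequality gives
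$$\operatorname{rms}(\kappa_i^\pm-1)\to0\quad\text{in probability}.\tag{6}$$
Proposition 6 now proves the last claim of the theorem.

Lemma 3 gives the lower bound on $\omega^*$. It remains to bound the width of the outlier partition. Take $\theta_i=\sqrt{2\ell_i}$. By (F5) and Markov's inequality, w.h.p. there are $o(n/\ln n)$ outliers. Every entry of $(\kappa_i^+)^2$ is $O(\ln n)$ by Proposition 5. Hence the pairs $(s,s')$ that involve an outlier contribute $o(1)$ to the mean square of $\sigma(\kappa_i^+-1)$.

Consider any other pair. At least one of $[s]$ and $[s']$ is a hidden block without outliers, so $\sqrt n\,\overline W_i(s,s')\le\sqrt{2\ln(n\ln n)}$. If $\ell_i=\ln n$, this gives $\kappa_i^+\le1+o(1)$. If $\ell_i=L_i$, we use instead that $[s]\times[s']$ is contained in a product of blocks of the initial balanced partition, to which (6) applies. In both cases $\operatorname{rms}\sigma(\kappa_i^+-1)\to0$ in probability. Proposition 6(b) completes the proof. ∎

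**Proof of Corollary 1.** We first compute $\Lambda$ when all $r_i=r$. Each $i\in J$ not counted by $\nu(J)$ is followed by a hidden layer outside $J$. Hence $\nu(J)\ge\max(0,\,2|J|+1-k)$. Since $1\le r<n$, the maximum of $\lambda$ is attained at $\{1,3,\dots,k-2\}$ for odd $k$. For even $k$, it is attained at $\{1,3,\dots,k-3\}$ or $\{1,3,\dots,k-1\}$. Thus $\Lambda$ is the second factor in the statement, and $\Lambda\le n^{k/2}$.

For the upper bound, apply Theorem 1 to a balanced partition into $m$ blocks, for which $2\le b\le2n/m$.

For the lower bound, take $K\ge2$ from Lemma 3 with $\eta=\xi_0/2$. If $m>n/K$, then $\ln(2n/m)$ is bounded, and Theorem 1 suffices because $\Lambda$ is nondecreasing in each $r_i$. If $m\le n/K$, then $\ell_i\ge\ln(n/m)\ge\frac12\ln(2n/m)$ for all $i$. Lemma 3 gives $\omega^*\ge c\,(n\ln(2n/m))^{k/2}$, as required. ∎
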